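# A Heavy-Tailed Algebra for Recursive Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail algebras predict the tails of probabilistic programs with a fixed computation graph, and Kesten–Goldie theory treats recursions that are asymptotically linear. Neither covers a program that multiplies the results of its own recursive calls. We classify the power-law tails of mutually recursive scalar procedures built from addition, subtraction, multiplication, positive powers and random choice. If the expected running time is finite, every output with moment index $0<\alpha<\infty$ has a tail of order $x^{-\alpha}(\log x)^\beta$, where $\beta$ is a dyadic rational. Three rules determine $\beta$, and we find exactly which values occur. Under a nonlattice condition we obtain exact asymptotics for every solution of the underlying distributional equations, terminating or not. Irreducible recursions that multiply distinct calls have the universal exponent $\beta=-3/2$. We also show that terminating polynomial programs never create log-normal tails, and that for multi-affine programs $\alpha$ can be computed without sampling.

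## 1 Introduction

Importance sampling, variational inference and Markov chain Monte Carlo are all sensitive to the tails of their target. Liang, Hodgkinson and Mahoney [16] proposed finding these tails by static analysis. Their generalized Gamma algebra (GGA) propagates a tail class through the computation graph of a program. The graph must be finite and fixed, and they leave models with random structure as an open direction. Their experiment with a loop unrolls it $10^4$ times and approximates the resulting class by a power law.

Recursion creates tails that no finite unrolling has. Consider the following program.

```
def expr():
    with probability 1/6: return expr() + expr()
    with probability 1/6: return expr() * expr()
    otherwise:            return Normal(0, 1)
```

It makes three calls on average, and every truncation of it has moments of all orders. Yet we will see that its output satisfies
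$$\mathbb P(|X|>x)\sim c\,x^{-2}(\log x)^{-3/2}.$$
The Kesten–Goldie theorem [10, 13] and its branching versions [12] do not give this. They require multipliers with a known law, whereas here the multiplier is a copy of the unknown output and is just as heavy.

We show that a two-parameter family of tails describes every power law that such recursions produce. The main observation concerns the Mellin transforms $\mathbb E|X|^s$ of the outputs. Although addition has no simple Mellin formula, these transforms satisfy an exact finite polynomial system. Its coefficients depend on the unknown laws, but they are holomorphic *beyond* the line where the transforms stop converging. This is enough to determine the singularities, and hence the tails.

**Contributions.**

- We prove a Kesten–Goldie theorem for polynomial systems of distributional equations, allowing arbitrary signs, arbitrary call graphs, and reuse of results within a polynomial (Theorem 1).
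- We give a complete set of rules for the logarithmic exponent of a terminating program, and determine its possible values (Theorem 2).
- We show that terminating polynomial programs have only three kinds of tail (Theorem 3).
- We give an algorithm that computes the tail index of a multi-affine program to any precision (Theorem 4).

All proofs are in the appendix.

## 2 The Recursive Tail Algebra

The *index* of a random variable is $\alpha(X)=\sup\{s\ge0:\mathbb E|X|^s<\infty\}$. We write $\langle y\rangle=\max(1,|y|)$, $r(J)$ for the spectral radius of a matrix, and $\|P\|$ for the sum of the absolute values of the coefficients of a polynomial. The relation $\asymp$ means that a ratio is eventually bounded between two positive constants.

**Definition 1.** A *program* is a finite set of symbols, each a primitive or a procedure.

- A *primitive* $j$ has a prescribed law. Either it has all moments, or $\mathbb P(|X_j|>x)=cx^{-\alpha}+O(x^{-\alpha-\delta})$ for some $c,\alpha,\delta>0$.
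- A *procedure* $i$ has slots $\ell=1,\dots,k$, each naming a symbol $j(\ell)$. It has a random real polynomial $P_i(y_1,\dots,y_k)$ of bounded degree, such that $\|P_i\|$ has all moments. It also has a measurable output map $f_i$ with $|f_i(x)|=|x|^{b_i}$, where $b_i>0$.

A *solution* assigns a law to every symbol, agreeing with the prescribed laws, such that
$$X_i\overset d=f_i\big(P_i(Y_1,\dots,Y_k)\big),\qquad Y_\ell\overset d=X_{j(\ell)},\tag{1}$$
with $P_i,Y_1,\dots,Y_k$ independent. The program is *polynomial* if every $f_i$ is the identity.

Primitives include the Gaussian, Gamma, Weibull, Student, Pareto and inverse Gamma laws. The coefficients of $P_i$ may be dependent, and they also encode random choice between branches.

To run procedure $i$, draw $P_i$, call the slots on which it depends, and return the value in (1). Let $Q_{ij}$ be the expected number of direct calls from $i$ to $j$. We call the program *terminating* if $r(Q)<1$, that is, if every procedure has finite expected running time. The outputs then form the only solution. Indeed, unrolling any solution $n$ times reproduces the output with probability tending to one.

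**Definition 2.** For $0<\alpha<\infty$, write $X\equiv[\alpha,\beta]$ if $\mathbb P(|X|>x)\asymp x^{-\alpha}(\log x)^\beta$.

We use survival functions because outputs need not have densities. The GGA class $\mathcal R_{\alpha+1}$ lies in $[\alpha,0]$.

**Critical structure.** Fix a solution and put $\alpha_i=\alpha(X_i)$. To *absorb* a symbol, treat the variables $Y_\ell$ that name it as part of the random coefficients, and delete the slots on which the polynomial almost surely does not depend. Absorb all symbols of infinite index. For each remaining slot, let $d_\ell\ge1$ be the largest degree in $y_\ell$ that occurs with positive probability. Lemma 1 shows that
$$b_i\alpha_i=\min_\ell \alpha_{j(\ell)}/d_\ell .$$

When $0<\alpha_i<\infty$, the slots attaining this minimum are *critical*. For a set $S$ of critical slots of $i$, let $P_S$ be the coefficient of $\prod_{\ell\in S}y_\ell^{d_\ell}$ in $P_i$. It is a polynomial in the other variables. Put
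$$A_S=|P_S(Y)|^{b_i\alpha_i},\qquad A_\ell=A_{\{\ell\}} .$$
Call $S$ a *face* if $\mathbb P(A_S>0)>0$. Thus a face is a set of critical slots that are multiplied together at top degree. Singletons are faces, and so are subsets of faces.

The *critical graph* has the symbols with $0<\alpha_i<\infty$ as vertices, and an edge $i\to j(\ell)$ for each critical slot $\ell$ of $i$. A *component* is a strongly connected component $K$ of this graph consisting of procedures. A critical slot of a member of $K$ is *internal* if $j(\ell)\in K$, and *external* otherwise. The component is *nonlinear* if some face contains two internal slots, and *linear* otherwise. Its *gain matrix* is
$$J_{ij}(z)=\sum_{\ell\text{ critical slot of }i,\ j(\ell)=j}\mathbb E A_\ell^z,\qquad i,j\in K.$$
Lemma 3 shows that $r(J(1))\le1$ always holds. Call $K$ *active* if $r(J(1))=1$, and *passive* otherwise.

Finally, $K$ is *arithmetic* if there are $\Delta>0$ and reals $(c_i)_{i\in K}$ such that
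$$\log A_\ell\in c_i-c_{j(\ell)}+\Delta\mathbb Z\quad\text{a.s. on }\{A_\ell>0\}$$
for every internal slot $\ell$ of every $i\in K$. The solution is *nonarithmetic* if no active component is arithmetic. For $X\overset d=AX+B$ this is Goldie's condition.

**Theorem 1 (Closure under recursion).** *Consider the solution of a terminating program, or a nonarithmetic solution of any program. Every symbol with $0<\alpha_i<\infty$ satisfies $X_i\equiv[\alpha_i,\beta_i]$ for a dyadic rational $\beta_i$. If the solution is nonarithmetic, there is $c_i>0$ such that*
$$\mathbb P(|X_i|>x)\sim c_i\,x^{-\alpha_i}(\log x)^{\beta_i}.$$

To state the rules for $\beta$, attach two numbers to a component:
$$\beta_{\rm in}=\max_S\Big(\sum_{\ell\in S}(\beta_{j(\ell)}+1)-1\Big),\qquad \beta_{\rm mul}=\max_m\beta_{j(m)} .$$
Here $S$ ranges over the nonempty faces consisting of external slots, and $m$ over the external slots that share a face with an internal slot. An empty maximum is defined to be $-2$.

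| Component | Logarithmic exponent $\beta$ | With no external slots |
|---|---|---|
| Passive | $\beta_{\rm in}$ | cannot occur |
| Active, linear | $\max(\beta_{\rm in},-1)-\beta_{\rm mul}-1$ | $0$ |
| Active, nonlinear | $(\beta_{\rm in}-1)/2$ | $-3/2$ |

**Table 1.** The recursive tail algebra. Power-law primitives have $\beta=0$.

**Theorem 2 (The rules).** *In a terminating program, every member of a component has the exponent given by Table 1. The exponents attained by terminating programs are exactly*
$$\{-1-2^{-k}:k\ge1\}\ \cup\ \{\text{dyadic rationals greater than }-1\}.$$

It remains to describe outputs of index $0$ or $\infty$. Call $U$ *sub-Weibull* if $\mathbb P(|U|>x)\le e^{-x^c}$ for some $c>0$ and all large $x$. This covers all the light-tailed GGA classes. The *dependency graph* is obtained by absorbing only the bounded symbols. It has an edge $i\to j(\ell)$ of degree $d_\ell$ for each remaining slot.

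**Theorem 3 (Trichotomy).** *Consider a terminating polynomial program in which the $\|P_i\|$ and the primitives of infinite index are sub-Weibull. Each output $X$ satisfies exactly one of the following.*

1. *$X$ is sub-Weibull.*
2. *$X\equiv[\alpha,\beta]$, with $\beta$ as in Theorem 2.*
3. *$(\log x)^{-C}\le\mathbb P(|X|>x)\le(\log x)^{-c}$ for some $c,C>0$ and all large $x$.*

*The third case holds if and only if $X$ reaches a cycle of the dependency graph that contains an edge of degree at least two.*

In particular, these programs never have log-normal tails, although they can multiply unboundedly many variables.

Call a polynomial program *multi-affine* if it has no primitives, all its outputs are unbounded, and each $P_i$ has degree at most one in each variable. Light-tailed noise enters through the coefficients, as in `expr`. Call the program *irreducible* if its dependency graph is strongly connected.

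**Corollary 1 (The $3/2$ law).** *Consider a terminating irreducible multi-affine program in which some $P_i$ has total degree at least two with positive probability. Then there is $\alpha\in(0,\infty)$ such that $X_i\equiv[\alpha,-3/2]$ for every $i$.*

The moment of order $\alpha$ is then finite, whereas it is infinite in the Kesten–Goldie theorem.

## 3 Implementation

### 3.1 Compile-time static analysis

For a linear recursion, the index solves an explicit equation. For a nonlinear one, the gain matrix involves the unknown laws. Finite unrollings nevertheless certify bounds on the index from both sides.

Take a terminating multi-affine program with at most $k$ slots per procedure, and fix $s>0$. Let $\mathrm{ht}$ be the height of the call tree, and $P_\ell$ the coefficient of $y_\ell$ in $P_i$. Define
$$m_i^n=\mathbb E[|X_i|^s;\ \mathrm{ht}\le n],\qquad q_n=\max_i\mathbb P_i(\mathrm{ht}>n),$$
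$$J^{(n)}_{ij}=\sum_{\ell\text{ slot of }i,\ j(\ell)=j}\mathbb E\big[|P_\ell(Y)|^s;\ \text{all other calls made have height}\le n\big].$$
Let $|\cdot|$ be the maximum norm on vectors, and put $\Lambda_n=(1+|m^n|)^k\max_i\mathbb E\|P_i\|^s$. For $\eta>0$ and a vector $e\ge0$, set
$$\Psi_{n,\eta}(e)=m^{n+1}-m^n+(1+\eta)^sJ^{(n)}e+\Lambda_n\big(k(1+1/\eta)^sq_n+2^k(q_n+|e|)^2\big)\mathbf 1 .$$

**Algorithm 1.** Run the following tests in parallel, over all $n$, rational $\eta>0$ and rational vectors $e>0$.

- If $r(J^{(n)})>1$, report that some output has an infinite moment of order $s$.
- If $q_n+|e|<1$ and $\Psi_{n,\eta}(e)<e$ in every coordinate, report that all moments of order $s$ are finite.

**Theorem 4.** *In a terminating multi-affine program, suppose each $P_i$ is chosen from a finite list with rational probabilities. Suppose its coefficients are rational polynomials in independent standard normal, exponential or uniform variables. Let $\alpha=\min_i\alpha_i$. Algorithm 1 halts with the correct answer for every positive rational $s\ne\alpha$. In particular, if $\alpha$ is finite, it can be computed to any precision from the program text.*

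### 3.2 Representative distributions

The class $[\alpha,\beta]$ contains the density proportional to $(1+|x|)^{-\alpha-1}\log^\beta(e+|x|)$. The class is also preserved by bi-Lipschitz maps of the line. This density can therefore serve as the base of a flow in the calibration scheme of [16]. When $\beta\ne0$, no bi-Lipschitz image of a Student distribution lies in the correct class.

## 4 Theoretical Examples

**Example 1 (Random arithmetic expressions).** Let $X$ be the output of `expr`. Given the choices of branch, $X$ is symmetric. The truncated second moments therefore satisfy
$$m^{n+1}\le \tfrac13m^n+\tfrac16(m^n)^2+\tfrac23,$$
and induction gives $m^n\le2$. So $m=\mathbb EX^2$ is finite and solves the corresponding equation, which is $(m-2)^2=0$.

The gain at moment order $s$ is $\frac13(1+\mathbb E|X|^s)$, which equals one at $s=2$. By (5) below, it is less than one for $s<\alpha$. Hence $\alpha=2$. Since $X$ has no atoms, the solution is nonarithmetic. Theorem 1 and Corollary 1 give the asymptotic stated in the introduction.

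**Example 2 (Linear loops).** Let a procedure return $AX'+B$, where $X'$ is a recursive call and $\mathbb P(A=0)>0$. Table 1 agrees with the known theory.

- If the loop is passive and $A$ is light, $X$ inherits the tail of $B$ [11].
- If it is active and both inputs are lighter than $X$, then $\beta=0$ [10, 13].
- If it is active, $A$ is light and $B\equiv[\alpha,0]$, then $\beta=1$ [6].
- If it is active, $B$ is light and $A\equiv[\alpha,-3/2]$, then $\beta=-1/2$ [14].

**Example 3 (Every exponent occurs).** Let $W_0=1$. Let $W_{k+1}$ return $2W_{k+1}'W_{k+1}''$ with probability $1/4$, and $\frac23W_k$ otherwise. Truncating by height shows that $\mu_{k+1}(s)=\mathbb EW_{k+1}^s$ is the least nonnegative solution of $\mu=\frac14 2^s\mu^2+\frac34(\frac23)^s\mu_k(s)$. Thus
$$\mu_{k+1}(s)=2^{1-s}\Big(1-\sqrt{1-(4/3)^{s-1}\mu_k(s)}\Big),\qquad 0<s\le1.$$
By induction, $1-\mu_k(1-t)\asymp t^{2^{-k}}$ for $k\ge1$. Lemma 4 gives $W_k\equiv[1,-1-2^{-k}]$.

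For $k\ge0$, let $V_k$ return $2W_kV_k'$ or $1$ with equal probabilities. Then
$$\mathbb EV_k^{1-t}=\tfrac12\big(1-2^{-t}\mu_k(1-t)\big)^{-1}\asymp t^{-2^{-k}}.$$
A product of $n$ independent copies of $V_k$ therefore has class $[1,n2^{-k}-1]$.

**Example 4 (The hypotheses).** Every law solves $X\overset d=X$, so some assumption on the solution is needed in Theorem 1. The terminating program $V_0$ is arithmetic, and $x\,\mathbb P(V_0>x)$ does not converge.

The theorem also fails if minima are allowed. Let $X$ return $\min(X',X'')^2$ with probability $1/4$, and $2$ otherwise. Put $x_n=2^{2^n}$. Then $\mathbb P(X\ge x_{n+1})=\frac14\mathbb P(X\ge x_n)^2$, so
$$\mathbb P(X\ge x_n)=4x_n^{-2},\qquad \mathbb P(X>x_n)=4x_n^{-4}.$$
This output has index two and belongs to no class $[\alpha,\beta]$.

## 5 Related Work

**Stochastic fixed-point equations.** Power tails for $X\overset d=AX+B$ are due to Kesten [13] and Goldie [10]. Extensions cover heavy inputs [6, 11, 14], weighted branching [12], and asymptotically linear maps [1]. In these works the multipliers are given in advance. We are not aware of a tail theorem for general systems that both add and multiply copies of the unknown.

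Subtracting the linear part to gain integrability is Goldie's idea, and Lemma 2 iterates it by inclusion–exclusion. Continuing a Mellin transform and applying Landau's theorem to obtain a nonzero tail constant is a method used for the linear equation in [2].

**Algebraic generating functions.** The exponent $-3/2$ for irreducible positive polynomial systems is the Drmota–Lalley–Woods theorem [9, §VII.6]. Banderier and Drmota [3] proved that reducible positive systems have dyadic exponents, with the same list as in Theorem 2. Our induction over components follows theirs. Their setting corresponds to programs that only multiply nonnegative powers of two, since $\log_2X$ then has an algebraic generating function. With addition and signs, the coefficients of our system are unknown and need not be positive. Positivity survives only for the derivatives along the solution, and our proofs use no more than that.

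**Static analysis.** The GGA [16] treats fixed computation graphs, including operations that we omit. For recursive and counter programs, tail results are available for the running time [4, 5], whereas ours concern the returned value. Our certificates of finiteness resemble the inductive upper bounds for probabilistic pushdown automata in [18].

## 6 Conclusion

Adding one logarithmic parameter to the power-law classes gives a family that describes polynomial recursion, and three rules determine the new parameter for terminating programs. Several limitations remain.

- Procedures take no arguments and return one real number. Tuples need a larger algebra, since triangular matrix recursions already produce factors $(\log x)^\alpha$ [7].
- We do not treat conditioning inside a recursion, or division and branching on recursive results. Example 4 shows that branching on results can destroy the classification.
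- Theorem 3 does not identify the exponents in its first and third cases.
- Theorem 4 gives no bound on running time. Applying Table 1 to a reducible program can require deciding whether two indices are equal, and we give no algorithm for that.

## APPENDIX

## A Operations in the Recursive Tail Algebra

For a vertex $i$ of the critical graph, put $Z_i=|X_i|^{\alpha_i}$ and $M_i(z)=\mathbb EZ_i^z$, with $0^z=0$. Each $Z_i$ has index one, so $M_i$ is holomorphic for $0<\Re z<1$. For a procedure, $Z_i\overset d=A_\emptyset$. Throughout, $t=1-z$.

### A.1 Polynomials

**Lemma 1.** *Let $Y_1,\dots,Y_k$ be independent and unbounded. Let $P$ be an independent random polynomial with maximal degree $d_\ell\ge1$ in $y_\ell$, and let $P_\ell$ be the coefficient of $y_\ell^{d_\ell}$. Then $\kappa_\ell=\operatorname{ess\,sup}|P_\ell(Y)|$ is positive. For each $0<\kappa<\kappa_\ell$ there is $c>0$ such that, for large $x$,*
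$$\mathbb P(|P(Y)|>\kappa x^{d_\ell})\ge c\,\mathbb P(|Y_\ell|>x).\tag{2}$$
*If $\|P\|$ has all moments, then $\alpha(P(Y))=\min_\ell\alpha(Y_\ell)/d_\ell$.*

*Proof.* Each $Y_m$ has infinite support, so a nonzero polynomial is nonzero at $Y$ with positive probability. Hence $\kappa_\ell>0$. The event
$$E_\ell(R)=\{\|P\|\le R,\ \ |Y_m|\le R\text{ for }m\ne\ell,\ \ |P_\ell(Y)|\ge1/R\}$$
is independent of $Y_\ell$ and increases to $\{P_\ell(Y)\ne0\}$ as $R\to\infty$. On it, $P(Y)/(P_\ell(Y)Y_\ell^{d_\ell})\to1$ uniformly as $|Y_\ell|\to\infty$. Intersecting with $\{|P_\ell(Y)|>\kappa'\}$, where $\kappa<\kappa'<\kappa_\ell$, proves (2).

This bounds the index from above. The reverse bound follows from $|P(y)|\le\|P\|\prod_\ell\langle y_\ell\rangle^{d_\ell}$ and independence. ∎

**Lemma 2.** *Let $i$ be a procedure with $0<\alpha_i<\infty$. There are $\delta>0$ and functions $h_S$, indexed by its faces and holomorphic for $|\Re z-1|<\delta$, such that*
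$$\mathbb EA_T^z=\sum_{S\supseteq T}h_S(z)\prod_{\ell\in S\setminus T}M_{j(\ell)}(z)\tag{3}$$
*for every set $T$ of critical slots and $1-\delta<\Re z<1$.*

*Proof.* Let $\mathcal C$ be the set of critical slots. Put $a=b_i\alpha_i$, $s=az$ and $\sigma=\Re s$. For $S\subseteq T\subseteq\mathcal C$ define
$$U_{S,T}=P_T(y)\prod_{\ell\in T\setminus S}y_\ell^{d_\ell},\qquad g_S=\sum_{S\subseteq T\subseteq\mathcal C}(-1)^{|T\setminus S|}|U_{S,T}|^s .$$
The function $g_S$ does not involve the variables in $S$, and it vanishes almost surely unless $S$ is a face. Möbius inversion gives
$$|P_T(y)|^s=\sum_{S\supseteq T}g_S\prod_{\ell\in S\setminus T}|y_\ell|^{d_\ell s}.$$
For critical slots, $d_\ell s=\alpha_{j(\ell)}z$. By independence, (3) therefore holds with $h_S=\mathbb Eg_S$, once we show that this expectation converges in a strip around $\Re z=1$.

Put $W=\|P_i\|\prod_{m\notin S}\langle y_m\rangle^{d_m}$. Then $|U_{S,T}|\le W$. For $\ell\in\mathcal C\setminus T$, the top-degree terms in $y_\ell$ cancel in $U_{S,T}-U_{S,T\cup\{\ell\}}$, so this difference is at most $W/\langle y_\ell\rangle$ in absolute value.

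Let $\theta=\min(1,a/2)$. For $0\le u,v\le W$ and $\sigma\ge a/2$,
$$|u^s-v^s|\le\frac{|s|}{\sigma}|u^\sigma-v^\sigma|\le\frac{|s|}{\sigma}\max(1,\sigma)\,W^{\sigma-\theta}|u-v|^\theta .$$
Choose $\ell\in\mathcal C\setminus S$ with $\langle y_\ell\rangle$ largest, and pair $T$ with $T\cup\{\ell\}$ in the sum defining $g_S$. This gives
$$|g_S|\le C(s)\,W^\sigma\prod_{\ell\in\mathcal C\setminus S}\langle y_\ell\rangle^{-\theta/k},$$
with $C(s)$ locally bounded. The bound is immediate when $S=\mathcal C$.

At $\sigma=a$, each variable on the right has an exponent strictly below its index. The same is true for $\sigma$ slightly larger. Dominated convergence now shows that $h_S$ is holomorphic in a strip. ∎

Taking $T=\emptyset$ gives the polynomial system
$$M_i(z)=H_i(z,M(z)),\qquad H_i(z,u)=\sum_Sh_S(z)\prod_{\ell\in S}u_{j(\ell)}.\tag{4}$$
By (3), its Jacobian in the variables of a component, evaluated at $u=M(z)$, is $J(z)$. Its second derivatives there are sums of the terms $\mathbb EA_{\{\ell,m\}}^z$, which are nonnegative for real $z$.

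### A.2 The gain of a component

**Lemma 3.** *For every solution and every component, $J(1)$ is finite and $r(J(1))\le1$.*

*Proof.* Suppose not. Then $K$ has an internal slot and $J(1)$ is irreducible. Put $\tilde A_\ell=(1-\epsilon)A_\ell\mathbf 1_{E_\ell(R)}$. Define $\tilde J$ like $J(1)$, with $\min(\tilde A_\ell^{1+\epsilon},\tilde A_\ell^{1-\epsilon})$ in place of $A_\ell$. For $R$ large and then $\epsilon$ small, $\tilde J$ is finite and irreducible, and $r(\tilde J)>1$.

Let $\psi_L(x)=\min(x^{1+\epsilon},Lx^{1-\epsilon})$. This function is increasing, and
$$\psi_L(ax)\ge\min(a^{1+\epsilon},a^{1-\epsilon})\,\psi_L(x).$$
The vector $e_L=(\mathbb E\psi_L(Z_j))_{j\in K}$ is finite.

Choose $R'>R$ so that $A_\emptyset\ge\tilde A_\ell|Y_\ell|^{\alpha_{j(\ell)}}$ on $E_\ell(R)\cap\{|Y_\ell|>R'\}$. These events are disjoint for distinct slots of a procedure. Outside its event, $\tilde A_\ell|Y_\ell|^{\alpha_{j(\ell)}}$ is bounded. Hence
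$$\psi_L(A_\emptyset)\ge\sum_{\ell\text{ internal}}\psi_L\big(\tilde A_\ell|Y_\ell|^{\alpha_{j(\ell)}}\big)-C,$$
with $C$ independent of $L$. Since $\tilde A_\ell$ is independent of $Y_\ell$, taking expectations gives $e_L\ge\tilde Je_L-C\mathbf 1$.

Multiplying by a positive left Perron vector of $\tilde J$ bounds $e_L$ uniformly in $L$. Letting $L\to\infty$ gives $\mathbb EZ_j^{1+\epsilon}<\infty$, a contradiction. ∎

Suppose $S\cup\{m\}$ is a face, $m\notin S$, and $\mathbb EA_S<\infty$. Applying (2) to $P_S$ shows that $M_{j(m)}(1)<\infty$. Using this with $S$ a single internal slot, and then with $S=\emptyset$ along critical edges, yields two facts.

- **(F1)** If a face contains an internal slot and a different slot $m$, then $M_{j(m)}(1)<\infty$.
- **(F2)** If $K$ is nonlinear, then $M_j(1)<\infty$ for every $j$ in $K$ or reachable from $K$ in the critical graph.

Lemma 3 also shows that $J$ is continuous up to the line $\Re z=1$. On that line we have the following.

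- **(F3)** If $K$ is passive or not arithmetic, then $I-J(1+\mathrm i\theta)$ is invertible for all real $\theta\ne0$.

Indeed, suppose $J(1+\mathrm i\theta)y=y\ne0$. The vector of moduli $\bar y=(|y_j|)_j$ satisfies $\bar y\le J(1)\bar y$. Multiplying by a left Perron vector shows that $K$ is active and that equality holds, so $\bar y$ is positive. Equality in the triangle inequality then gives
$$\theta\log A_\ell\in\arg y_i-\arg y_{j(\ell)}+2\pi\mathbb Z\quad\text{a.s. on }\{A_\ell>0\}.$$
So $K$ is arithmetic.

Finally, write $r(z)=r(J(z))$ for real $z$. The entries of $J$ are log-convex or zero, so $r(z)$ is log-convex by Kingman's theorem [15]. Also $J_{ij}(0+)\le Q_{ij}$. For a *terminating* program we thus have $r(0+)<1$, and convexity gives $c>0$ such that
$$r(z)\le1-ct\qquad(0<z<1).\tag{5}$$

### A.3 Recursion

Call a function of small $t>0$ *dyadic* if it is a convergent Laurent series in $\tau=t^{1/N}$, with finite principal part, for some power of two $N$. Dyadic functions form a field.

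**Proposition 1.** *Under the hypotheses of Theorem 1, each $M_i(1-t)$ is dyadic. If the solution is nonarithmetic, $M_i$ also extends holomorphically to every point $1+\mathrm i\theta$ with $\theta\ne0$.*

*Proof.* For a primitive, $M_i(z)-cz/(1-z)$ extends holomorphically across $\Re z=1$, which gives both claims. We proceed by induction over components. Assume both claims for the targets of the external slots of $K$, and write $M_K=(M_i)_{i\in K}$.

*Linear components.* Here (4) reads
$$(I-J)M_K=B,\qquad B_i=\sum_{S\text{ with no internal slot}}h_S\prod_{\ell\in S}M_{j(\ell)}.\tag{6}$$
By (3), both $B$ and $J$ involve only external transforms, so they are dyadic. The function $\det(I-J(z))$ is holomorphic for $0<\Re z<1$. By (5) or (F3), it is not identically zero. Cramer's rule shows that $M_K$ is dyadic. In the nonarithmetic case, Cramer's rule and (F3) also give the holomorphic extension.

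*Nonlinear components.* By (F2) the external transforms are bounded, so they are power series in some $\tau=t^{1/N}$. Also $u^0=M_K(1)$ is finite. Substituting the external series into (4) gives $M_K=G(\tau,M_K)$, where $G$ is holomorphic near $(0,u^0)$ and $D_uG(0,u^0)=J(1)$. If $K$ is passive, the implicit function theorem shows that $M_K$ is holomorphic in $\tau$.

Suppose $K$ is active. Let $v,w$ be positive right and left Perron vectors of $J(1)$ with $w\cdot v=1$. Write $u=u^0+\xi v+y$ with $w\cdot y=0$. The Perron eigenvalue is simple, so $I-J(1)$ is invertible on $w^\perp$. The projected equation $(I-vw^\top)(G-u)=0$ therefore determines a holomorphic function $y(\tau,\xi)$, with $y(0,\xi)=O(\xi^2)$.

The remaining equation is $\Phi(\tau,\xi):=w\cdot(G-u)=0$, and
$$\Phi(0,\xi)=\tfrac12\,w\cdot D_u^2G(0,u^0)[v,v]\;\xi^2+O(\xi^3).$$
The coefficient of $\xi^2$ is a positive combination of the numbers $\mathbb EA_{\{\ell,m\}}$ with $\ell,m$ internal. It is positive because $K$ is nonlinear.

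By Weierstrass preparation, the coordinate $\xi(t)$ of $M_K$ solves $\xi^2+p(\tau)\xi+q(\tau)=0$, with $p,q$ holomorphic. The discriminant is either identically zero, or has a square root that is holomorphic in $\sqrt\tau$ and nonzero for small $\tau>0$. By continuity, $\xi(t)$ follows one root. Hence $M_K$ is a power series in $\sqrt\tau$.

Finally, $M_K$ is continuous up to $\Re z=1$ by (F2). In the nonarithmetic case, (F3) and the implicit function theorem applied to (4) extend it holomorphically to each $1+\mathrm i\theta$ with $\theta\ne0$. ∎

*Proof of Theorem 1.* Apply Lemma 4 of Appendix B to $Z_i$, and substitute $x^{\alpha_i}$ for $x$. If $\gamma_i$ is the exponent in that lemma, then $\beta_i=-1-\gamma_i$. ∎

### A.4 Proof of Theorem 2

Put $\gamma_j=-1-\beta_j$, $g=-1-\beta_{\rm in}$ and $\lambda=-1-\beta_{\rm mul}$. By (2), $\gamma_i\le\gamma_j$ along every critical edge. So the members of $K$ share an exponent $\gamma$, which is at most that of any external target. The three rows of Table 1 assert, respectively,
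$$\gamma=g,\qquad\gamma=\min(g,0)-\lambda,\qquad\gamma=g/2.$$

Assume by induction that each external exponent lies in the set $\mathcal D$ consisting of the negative dyadic rationals and the numbers $2^{-k}$, $k\ge1$. Primitives have exponent $-1$. By Lemma 4, whenever $\gamma_j<1$ the derivative $M_j'$ is positive and of order $t^{\gamma_j-1}$ for small $t$. Moreover, $M_j$ is bounded exactly when $\gamma_j>0$.

By (F1), $0<\lambda\le1$. If some external exponent is negative, then $g<0$. Otherwise $g$ is the least external exponent, or $1$ if there is none, and $0<g\le\lambda$.

For an internal slot $\ell$, differentiating (3) and using (F1) gives
$$\frac{d}{dz}\mathbb EA_\ell^z=O(1)+\sum_{m\ne\ell}\mathbb EA_{\{\ell,m\}}^z\,M_{j(m)}'.\tag{7}$$
If $M_K$ and the external transforms are bounded, differentiating (4) gives
$$\big((I-J)M_K'\big)_i=O(1)+\sum_{m\text{ external slot of }i}\mathbb EA_m^z\,M_{j(m)}'.\tag{8}$$
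In both formulas, each coefficient indexed by a face has a finite positive limit as $t\downarrow0$.

For active $K$, let $v(z),w(z)$ be normalized Perron vectors of $J(z)$. They depend analytically on the matrix, and
$$r'=w\cdot J'v,\qquad(I-J)^{-1}=\frac{vw^\top+o(1)}{1-r}.$$
If $K$ is also linear, then (7) gives $J'=O(t^{\lambda-1})$, and it gives $r'\asymp t^{\lambda-1}$ when $\lambda<1$. Using (5) when $\lambda=1$, we obtain
$$1-r\asymp t^\lambda,\qquad w(z)-w(1)=O(t^\lambda).\tag{9}$$

**Case 1: $g<0$.** By (F2), $K$ is linear. Group the terms of $B_i$ according to their set $T$ of slots with negative exponent. Each group is $\prod_{\ell\in T}M_{j(\ell)}$ times a bounded factor. It is therefore $o(t^g)$ unless the exponents in $T$ sum to $g$.

When they do sum to $g$, no face containing $T$ has a further slot with negative exponent, by minimality of $g$. No such face has an internal slot either, by (F1). By (3), the bounded factor is then $\mathbb EA_T^z$, which has a positive limit.

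Hence $t^{-g}B$ tends to a nonzero nonnegative vector. Equations (6) and (9) give $\gamma=g$ if $K$ is passive, and $\gamma=g-\lambda$ if it is active.

**Case 2: $g>0$, passive.** By (6) or (F2), $M_K$ is bounded. Without external slots, the proof of Proposition 1 would make $M_K$ holomorphic at $z=1$, contradicting Lemma 4. So an external slot exists. Since $(I-J(1))^{-1}$ is a positive matrix, (8) gives $M_i'\asymp t^{g-1}$. Thus $\gamma=g$.

**Case 3: $g>0$, active and linear.** Here $B$ is bounded, and (6) gives
$$(1-r)\,w\cdot M_K=w\cdot B.$$
If $w(1)\cdot B(1)\ne0$, then (9) gives $\gamma=-\lambda$, as required. Suppose instead that this number is zero.

Differentiate $B_i$. An external slot $m$ that shares no face with an internal slot contributes $\mathbb EA_m^z\,M_{j(m)}'\ge0$. Every other contribution is $O(t^{\lambda-1})$. Integrating from $z$ to $1$ gives $B_i(z)\le B_i(1)+Ct^\lambda$. By (9), $w\cdot B\le Ct^\lambda$, and so $M_K$ is bounded.

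Without external slots, $M_K$ is meromorphic at $z=1$ by (6). Being bounded, it is holomorphic there, which contradicts Lemma 4. With an external slot, (8) gives
$$(1-r)\,w\cdot M_K'\asymp t^{g-1}\ge t^{\lambda-1}.$$
But a bounded dyadic function has derivative $o(1/t)$, so the left side is $o(t^{\lambda-1})$. This is again a contradiction.

**Case 4: active and nonlinear.** By (F2), $g>0$ and $\gamma>0$. Suppose there is an external slot. Then $\gamma\le g<1$. Every term in (7) is $O(t^{\gamma-1})$, and a face with two internal slots contributes a positive term of exactly this order. So $1-r\asymp t^\gamma$. Multiplying (8) by $w$ gives $t^{2\gamma-1}\asymp t^{g-1}$, and hence $\gamma=g/2$.

Suppose there is no external slot. Then $M_K$ is a power series in $t^{1/2}$. Changing the sign of $t^{1/2}$ gives a second solution of (4). The difference $D$ of the two solutions has $|D|\asymp t^\gamma$, and Taylor's formula gives $(I-J)D=O(|D|^2)$. By (5), $|D|\le C|D|^2/t$, so $\gamma\le1$. Since $\gamma$ is a positive odd multiple of $1/2$, it equals $1/2=g/2$.

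In each case $\gamma\in\mathcal D$, which closes the induction. Example 3 attains every value. ∎

## B Mellin Transforms

The last assertion of the next lemma is a form of Delange's Tauberian theorem [8]. We include the standard smoothing argument because we also need two-sided bounds in the arithmetic case.

**Lemma 4.** *Let $Z\ge0$ have index one, put $M(z)=\mathbb EZ^z$, and suppose $M(1-t)$ is dyadic. Its series has a nonzero term whose exponent is not a nonnegative integer. If $ct^\gamma$ is the first such term, then $c_0=c/\Gamma(-\gamma)>0$ and*
$$\mathbb P(Z>x)\asymp x^{-1}(\log x)^{-\gamma-1}.$$
*If $M$ extends holomorphically to each $1+\mathrm i\theta$ with $\theta\ne0$, the ratio of the two sides tends to $c_0$.*

*Proof.* For $u\ge0$ let $f(u)=e^u\,\mathbb P(Z>e^u)$. Its Laplace transform is
$$F(t)=\frac{M(1-t)-\mathbb E\min(Z,1)^{1-t}}{1-t},$$
with abscissa of convergence zero. Landau's theorem says that the Laplace transform of a nonnegative function is singular at its abscissa [17, Ch. II, §5]. So the stated term exists, and it is also the first such term of $F$.

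Choose an integer $k\ge0$ with $\omega=k-\gamma\ge1$, and put $f_k(u)=u^kf(u)$. Its transform is $(-1)^kF^{(k)}$. This is a finite sum of negative powers of $t$, plus a function $R(t)$ that is continuous on a closed half-disc $\{\Re t\ge0,\ |t|\le2\eta\}$. The finite sum is the transform of a locally integrable sum of powers $p(u)\sim c_0u^{\omega-1}$. Extend $f_k$ and $p$ by zero to $u<0$.

Take a Schwartz function $\varphi\ge0$ with $\varphi(0)>0$ and $\int\varphi=1$, whose Fourier transform is supported in $[-\eta,\eta]$. For small $\epsilon>0$,
$$\int\varphi(x-u)e^{-\epsilon u}(f_k-p)(u)\,du=\frac1{2\pi}\int\hat\varphi(\theta)R(\epsilon+\mathrm i\theta)e^{\mathrm i\theta x}\,d\theta .$$
Let $\epsilon\downarrow0$, using monotone convergence for $f_k$. The Riemann–Lebesgue lemma then gives
$$(\varphi*f_k)(x)\sim c_0x^{\omega-1}.\tag{10}$$
In particular $c_0>0$.

We have $f(u+h)\le e^hf(u)$ for $h\ge0$. So for $x>L>0$,
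$$(\varphi*f_k)(x)\ge e^{-2L}(x-L)^kf(x+L)\int_{-L}^L\varphi .\tag{11}$$
With (10), this gives $f_k(u)\le C(1+u)^{\omega-1}$, which is the required upper bound. In turn,
$$(\varphi*f_k)(x)\le e^{2L}(x+L)^kf(x-L)+C(1+x)^{\omega-1}\int_{|h|>L}\varphi(h)(1+|h|)^{\omega-1}dh.\tag{12}$$
Taking $L$ large gives the lower bound.

Under the last hypothesis, $R$ extends continuously to the whole imaginary axis. Then (10)–(12) hold for every dilation $n\varphi(n\,\cdot)$, with the same $C$. Let $x\to\infty$, then $n\to\infty$, then $L\downarrow0$. The result is $f(u)\sim c_0u^{-\gamma-1}$. ∎

## C Proofs of Theorem 3 and Corollary 1

Bounded outputs are sub-Weibull, so we work in the dependency graph. Absorbing symbols preserves termination and the output laws. Put $T_i(x)=\mathbb P(|X_i|>x)$, and call a cycle *explosive* if it contains an edge of degree at least two.

**Step 1: a general upper bound.** At a node $\nu$ of the call tree, let $C_\nu=\max(1,\|P\|)$, where $P$ is the polynomial drawn there. A primitive counts as a constant polynomial. If $d\ge1$ bounds all degrees, then
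$$\log\langle X\rangle\le\sum_\nu d^{\operatorname{depth}(\nu)}\log C_\nu .$$
The expected number of nodes at depth $n$ decays exponentially. Subadditivity of $x^s$ therefore gives $\mathbb E(\log\langle X\rangle)^s<\infty$ for small $s>0$. Markov's inequality gives the upper bound in the third case.

**Step 2: explosive cycles.** Composing (2) around an explosive cycle through $i$ gives $T_i(x^{3/2})\ge cT_i(x)>0$ for large $x$. Iterating yields $T_i(x)\ge(\log x)^{-C}$. By (2), a bound of this form passes to every symbol that reaches the cycle.

**Step 3: otherwise the index is positive.** Suppose no explosive cycle is reachable. Use induction over the strongly connected components of the dependency graph, absorbing those already treated. Then $C_i=\max(1,\|P_i\|)$ has a finite positive moment, and all remaining slots have degree one. So
$$\langle P_i(Y)\rangle\le C_i\prod_{\ell\text{ called}}\langle Y_\ell\rangle.$$

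Choose $v>0$ with $Qv<v$, and put $u=\mathbf 1+\epsilon v$. For small $\epsilon$,
$$\mathbb E\prod_{\ell\text{ called}}u_{j(\ell)}\le1+\epsilon(Qv)_i+O(\epsilon^2)<u_i .$$
By dominated convergence, $\mathbb E\big[C_i^s\prod_{\ell\text{ called}}u_{j(\ell)}\big]\le u_i$ for small $s>0$. Induction on $n$ gives $\mathbb E[\langle X_i\rangle^s;\mathrm{ht}\le n]\le u_i$. Hence $\alpha_i>0$. If $\alpha_i$ is finite, Theorems 1 and 2 give the second case.

The same argument with $C_i=2$ shows that the size $N$ of the call tree has an exponential moment.

**Step 4: infinite index.** If $\alpha_i=\infty$, then by (2) every symbol reachable from $i$ has infinite index. Use induction over strongly connected components again. After absorbing those already treated, the coefficients are sub-Weibull and the remaining slots have degree one.

Let $\kappa_\ell\in(0,\infty]$ be as in Lemma 1. If $\prod\kappa_\ell>1$ around a cycle through $j$, then (2) gives $T_j(\kappa x)\ge cT_j(x)$ for some $\kappa>1$. This implies a power-law lower bound, which is impossible. So all cycle products are at most one. It follows that every $\kappa_\ell$ is finite, and that products along paths in the component are bounded by a constant $C$.

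Since $P_\ell(Y)$ is bounded, Lemma 1 shows that $P_\ell$ involves no other remaining slot. Thus $P_i$ is affine. If $D_\nu$ is the constant term drawn at node $\nu$, then $|X_i|\le C\sum_\nu|D_\nu|$. Consequently
$$T_i(Cx^2)\le\mathbb P(N>x)+\mathbb EN\cdot\max_j\mathbb P(\|P_j\|>x),$$
and $X_i$ is sub-Weibull. This proves Theorem 3. ∎

*Proof of Corollary 1.* By (2) and irreducibility, all indices are equal. They are positive by Step 3. They are finite, since otherwise Step 4 would make every $P_i$ affine. Neither deduction uses the sub-Weibull assumption. All slots are therefore critical, and they form one nonlinear component with no external slots. Theorem 2 gives $\beta=-3/2$. ∎

## D Proof of Theorem 4

The entries of $m^n$ and $J^{(n)}$ are finite rational combinations of numbers $\mathbb E|p(\xi)|^s$, where $p$ is a rational polynomial in standard variables $\xi$. These numbers, and $\mathbb E\|P_i\|^s$, are computable by quadrature. Truncation errors are bounded using higher even moments. So each strict inequality in Algorithm 1 is detected in finite time if it holds.

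As $n\to\infty$, $J^{(n)}$ increases to a matrix $J^{(\infty)}$. It is block triangular, with a diagonal block for each strongly connected component $K$ of the dependency graph. The members of $K$ share an index $\alpha_K$, which is positive by Step 3 of Appendix C.

- If $\alpha_K<\infty$, then $K$ is a component of the critical graph, and its block is $J(s/\alpha_K)$.
- If $\alpha_K=\infty$, the bound on path products in Step 4 shows that the $n$th power of the block is at most $C^sQ^n$ entrywise on $K$. Its spectral radius is therefore less than one.

**The first test.** If $s<\alpha$, then $r(J^{(\infty)})<1$ by (5), so the test never succeeds.

If $s>\alpha$, choose a component of the critical graph with index $\alpha$ and no external slots. One exists because critical edges preserve the index in a multi-affine program. By Theorem 2 it is active. Since $r(0+)<r(1)=1$, log-convexity shows that its block has either an infinite entry or spectral radius greater than one. The block is irreducible, so $r(J^{(n)})>1$ for large $n$.

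**The second test.** Fix $n$, and put $e^N=m^N-m^n$ for $N\ge n$. Split $m_i^{N+1}$ according to the set of calls whose height lies in $(n,N]$.

The empty set contributes $m_i^{n+1}$. For a singleton $\{\ell\}$, write $P_i=P_\ell y_\ell+P_i|_{y_\ell=0}$, and use
$$(a+b)^s\le(1+\eta)^sa^s+(1+1/\eta)^sb^s\qquad(a,b\ge0).$$
By independence, the singletons contribute at most
$$(1+\eta)^s(J^{(n)}e^N)_i+k(1+1/\eta)^s\Lambda_nq_n .$$
A set of size $p\ge2$ contributes at most $\Lambda_n(q_n+|e^N|)^p$. Therefore
$$e^{N+1}\le\Psi_{n,\eta}(e^N)\qquad\text{whenever }q_n+|e^N|\le1 .$$

The map $\Psi_{n,\eta}$ is monotone and $e^n=0$. So a successful test gives $e^N\le e$ for all $N$, and all moments of order $s$ are finite. In particular, the test never succeeds when $s>\alpha$.

Conversely, let $s<\alpha$. Choose rational $\eta>0$ and $v>0$ with $(1+\eta)^sJ^{(\infty)}v<v$. The numbers $\Lambda_n$ are bounded, while $q_n\to0$ and $m^{n+1}-m^n\to0$. The test therefore succeeds with $e=\epsilon v$, for a small rational $\epsilon$ and all large $n$.

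Running Algorithm 1 in parallel over all positive rational $s$ encloses a finite $\alpha$ in arbitrarily short intervals. ∎
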